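# Unbiased Coordinates for Partial Linearization in Maximum-Speed Gliding: A Classification in the Plane and a Curvature Obstruction in Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial linearization builds the convex subproblems of a trajectory optimizer by linearizing the drift and freezing the control matrix. Its fixed points therefore depend on the coordinates. This paper asks which velocity coordinates are unbiased, meaning that every fixed point with inactive bounds is stationary for the original problem. The setting is maximum terminal speed in unpowered flight, with downrange as the independent variable and a parabolic drag polar whose coefficients depend only on position. (a) In the vertical plane, the unbiased coordinates are exactly $\ln V$ and $\int\sqrt{\cos\gamma}\,d\gamma$, up to explicit affine changes. (b) In three dimensions there are none, as long as the frozen term vanishes at zero lift. The obstruction is a Gaussian curvature. (c) Measuring lift from a state-dependent trim removes the obstruction. (d) In the usual coordinates $(V,\gamma)$ at constant density, a steady glide with $2\sqrt6/5$ of the best glide ratio is a fixed point on every mesh. It is never optimal, and for efficient gliders at long range it loses an arbitrarily large factor in terminal speed.

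**Keywords** Sequential convex programming · Partial linearization · Second-order cone programming · Trajectory optimization · Gaussian curvature

## 1 Introduction

Sequential second-order cone programming (SOCP) replaces a nonlinear system $q'=F(q)+B(q)u$ by a sequence of linear ones. Partial linearization expands $F$ about the previous iterate and merely evaluates $B$ there. It needs no guess of the control, and it has been used for planar and three-dimensional flight [1–4].

Kwon and Choi [1] combine this device with downrange as the independent variable to maximize terminal speed. Their trajectory differs from a pseudo-spectral solution: the peak flight path angles are 26.77° and 20.26°, and the terminal speeds are 211.4 and 212.6 m/s. They ascribe the difference to the way the two transcriptions resolve burnout. This raises the question of whether the iteration would find the optimum with no burnout and no discretization error. Since freezing $B$ is not invariant under a change of state variables, the answer may depend on how the velocity is written. We ask for all the coordinates in which the answer is yes.

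It is known that an iteration with inexact Jacobians can converge to a feasible point that is not stationary [5]. Kamaldar [6] recently estimated the resulting optimality gap for a frozen-coefficient iteration. Stationarity is recovered by full linearization [7], which uses the previous control, or by an adjoint correction [8], which uses the previous multipliers. These works take the coordinates as given.

Some ingredients below have appeared in other roles. Logarithmic speed is used in [9], and $\int\sqrt{\cos\gamma}\,d\gamma$ is a standard substitution for elastic graphs [10]. Schmoderer and Respondek [11, 12] studied normal forms of control systems with parabolic and paraboloidal velocity sets, where conformal flatness also appears. A normal form with constant $B$ is clearly sufficient for our purpose. The difficulty lies in necessity, because a fixed point might be stationary with multipliers different from those of the subproblem. To our knowledge, this has not been analyzed.

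The contributions are (a) a classification of all unbiased velocity coordinates in the plane, (b) a proof that none exist in space when the frozen term vanishes at zero lift, (c) an unbiased formulation in space that still needs no control guess, and (d) a closed-form measure of the bias for the glide model of [1].

Section 2 states the problem. Section 3 describes the fixed points and gives results (a)–(c). Section 4 gives result (d), and Sect. 5 concludes. The longer proofs are in the Appendices.

## 2 Problem Formulation

### 2.1 Gliding Trajectory

Write the position as $(x,r)\in\mathbb R\times\mathbb R^d$, where $x$ is downrange. Here $d=1$ for the vertical plane and $d=2$ for space. The altitude $y$ is a component of $r$. Let $V$ be the speed, $e$ the unit velocity vector, $s$ the arc length and $\mathbf g$ the gravity vector, of size $g>0$. Unpowered flight obeys

$$
\frac{d(x,r)}{ds}=e,\qquad
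\frac{d\ln V}{ds}=-k_0-k|a|^2+\frac{\mathbf g\cdot e}{V^2},\qquad
\frac{de}{ds}=a+\frac{\mathbf g-(\mathbf g\cdot e)e}{V^2}. \tag{1}
$$

The control $a\perp e$ is the path curvature produced by lift. The coefficients $k_0,k$ and the bound $a_{\max}$ are smooth positive functions of position. For $d=1$, this is the glide phase of [1] with $C_{L_0}=0$ and

$$
a=\frac{\rho S_{\rm ref}C_{L_{\alpha1}}}{2m}\alpha,\qquad
k_0=\frac{\rho S_{\rm ref}C_{D_0}}{2m},\qquad
k=\frac{2mC_{D_{\alpha2}}}{\rho S_{\rm ref}C_{L_{\alpha1}}^2}.
$$

**P0:** maximize $V(x_f)$ subject to:

- *Dynamics:* Eq. (1), with $c:=dx/ds>0$.
- *State constraint:* $0\le y\le y_{\max}$.
- *Control constraint:* $|a|\le a_{\max}$.
- *Boundary conditions:* $r,V,e$ given at $x_0$, and $r,e$ given at $x_f$.

### 2.2 Transformation of Dynamic Equations

A prime denotes $d/dx$. Put $\ell=(\ln V)/k$. Lift contributes $a/c$ to $e'$ and $-|a|^2/c$ to $\ell'$. The cost of turning is therefore measured by the metric

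$$
\mathcal G=c\,g_S \tag{2}
$$

on the hemisphere $c>0$, where $g_S$ is the round metric. Let $b_1,\dots,b_d$ be a $\mathcal G$-orthonormal frame on the hemisphere, and let $n=\partial_\ell$. Writing $a/c=\sum v_ib_i$ gives

$$
r'=\phi(e),\qquad (\ell,e)'=f(x,r,\ell,e)+\sum_i v_ib_i-z\,n,\qquad z=|v|^2. \tag{3}
$$

Here $\phi=e_\perp/c$, and $e_\perp\in\mathbb R^d$ is the part of $e$ transverse to $x$. The matrix $M(e)$ whose columns are the derivatives $M_j=b_j\phi$ is invertible. We call a vector *vertical* if it lies in the span of $n,b_1,\dots,b_d$.

For $d=1$, with flight path angle $\gamma$, we have $b_1=\partial_\Psi$, where

$$
\Psi(\gamma)=\int_0^\gamma\sqrt{\cos\vartheta}\,d\vartheta,\qquad
\ell'=f_0-v^2,\qquad \Psi'=f_1+v,\qquad f_1=-g\sqrt{\cos\gamma}\,\exp(-2k\ell). \tag{4}
$$

A *chart* is a smooth map $\zeta(x,r,\ell,e)\in\mathbb R^{d+1}$ that is a diffeomorphism in $(\ell,e)$ for each $(x,r)$. Its domain is any open set strictly between the altitude limits. Examples are $(V,\gamma)$, total energy with $\tan\gamma$, and the Cartesian velocity. Position is kept as a state, so that the altitude constraint stays linear. With $q=(r,\zeta)$ and $u=(v,z)$, Eq. (3) becomes

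$$
q'=F(x,q)+B(x,q)u,\qquad Bu=\sum_i v_ib_i-z\,n. \tag{5}
$$

As in [1], the term $Bu$ vanishes at zero lift.

## 3 Fixed Points of Sequential Second-Order Cone Programming

### 3.1 Partial Linearization

Given a reference $\bar q$, the subproblem is the following.

**P1:** maximize the linearization of $V(x_f)$ at $\bar q$ subject to:

- *Dynamics:* $q'=F(\bar q)+\partial_qF(\bar q)(q-\bar q)+B(\bar q)u$.
- *State constraint:* the altitude limits and a trust region about $\bar q$.
- *Control constraint:* $|v|^2\le z\le a_{\max}^2/c$, with the bound evaluated at $\bar q$.
- *Boundary conditions:* those of P0, linearized at $\bar q$.

In the chart $(V,\gamma)$ this is the subproblem of [1], up to a rescaling of the controls that does not change the feasible states.

A *fixed point* is a trajectory $\bar q$ that solves its own P1. It is *regular* if the altitude limits and the upper bound on $z$ are inactive.

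A trajectory of P0 with inactive bounds is *stationary* if some costate $p\neq0$ satisfies

$$
p'=-p\,\partial_q(F+Bu),\qquad pb_i=2v_i\,pn.
$$

This property does not depend on the chart. If it fails, the map from $v\in L^\infty$ to $q(x_f)$ has a surjective differential. An arbitrarily small change of control then raises $V(x_f)$ and preserves all constraints.

**Lemma 1** *The regular fixed points, over all boundary data, are exactly the solutions of (5) with inactive bounds for which some $p$ satisfies*

$$
p'=-p\,\partial_qF,\qquad w:=pn>0,\qquad v_i=\frac{pb_i}{2w},\qquad z=|v|^2. \tag{6}
$$

*For the costate of a stationary trajectory, $pn$ never vanishes.*

*Proof* Suppose (6) holds, and let $(\hat q,\hat u)$ be feasible for P1 with reference $q$. Then

$$
[p(\hat q-q)]'=pB(\hat u-u)=-w\big(|\hat v-v|^2+\hat z-|\hat v|^2\big)\le0.
$$

The boundary conditions make $\hat q-q$ zero at $x_0$ and a multiple of $n$ at $x_f$. That multiple is therefore nonpositive, so $q$ solves P1.

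Conversely, at a regular fixed point the maximum principle for P1 gives $p\ne0$ with $p'=-p\,\partial_qF$, $w\ge0$ and $pb_i=2v_iw$. It also gives $z=|v|^2$ wherever $w>0$. Since $\phi$ does not depend on $\ell$, the derivative $w'$ involves only the values of $p$ on vertical vectors. Hence $|w'|\le C|w|$, and $w$ vanishes everywhere or nowhere. If $w\equiv0$, differentiating $pb_j=0$ gives $p_rM=0$, and so $p=0$. Thus $w>0$. The same argument applies to the costate of a stationary trajectory. ∎

### 3.2 Classification of Unbiased Coordinates

A chart is *unbiased* if every regular fixed point in it is stationary. Any costate may be used to certify stationarity.

A chart is *generically biased* if, for an open dense set of admissible initial values $(x_0,q,p)$, the solution of (5) and (6) is stationary on no interval $[x_0,x_f]$.

**Theorem 1** *Let $d=1$. A chart is unbiased if and only if, locally,*

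$$
\zeta=\Lambda(x)\begin{pmatrix}\nu\,\ell\\ \sqrt\nu\,\Psi(\gamma)\end{pmatrix}+\zeta_*(x,r), \tag{7}
$$

*where $\Lambda(x)$ is an invertible matrix and $\nu=\nu(x,r)>0$. A chart that has this form on no open set is generically biased.*

**Theorem 2** *Let $d=2$. Every chart is generically biased.*

Both theorems are proved in Appendix A. The proof shows that an unbiased chart must map $\mathcal G$ isometrically to Euclidean space. This is always possible in one dimension. In two dimensions it is impossible, because $\mathcal G$ has Gaussian curvature

$$
K=\frac{1+3c^2}{2c^3}>0. \tag{8}
$$

The proof for $d=2$ does not use gravity, so it also applies when altitude is the independent variable.

Every chart (7) is affine in $\ln V$, so the chart $(V,\gamma)$ of [1] is generically biased. Freezing alone is not the cause. On a fixed time interval with constant $k$, lift contributes $(-kV^2a^2,\,Va)$ to $(\dot V,\dot\gamma)$. This traces the same parabola at every state, so freezing it is harmless while the bounds are inactive. The bias arises when freezing is combined with the change of independent variable.

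### 3.3 An Unbiased Second-Order Cone Program

Although $\mathcal G$ is curved, it is conformally flat. In the stereographic coordinate $\eta=e_\perp/(1+c)$,

$$
\mathcal G=\frac{|d\eta|^2}{\chi(\eta)},\qquad \chi=\frac1{c(1+c)^2}.
$$

Let $\xi$ be the contribution of lift to $\eta'$, so that $|a|=c(1+c)|\xi|$. Define

$$
\zeta_0=\chi\ell,\qquad \xi_*=\tfrac12\,\ell\,\nabla\chi,\qquad \hat v=\xi-\xi_*. \tag{9}
$$

Thus $\hat v$ measures lift from the trim $\xi_*$, which takes the formulation outside the class (5). The lift bound reads

$$
|\hat v+\xi_*(q)|\le \frac{a_{\max}}{c(1+c)}. \tag{10}
$$

**Theorem 3** *Let $d=1$ or $2$. In the state $q=(r,\zeta_0,\eta)$ and the control $(\hat v,z)$ with $z=|\hat v|^2$, the control matrix is constant.*

*Form an SOCP that maximizes $\zeta_0(x_f)$ by linearizing the drift, applying the trapezoidal rule, relaxing to $|\hat v|^2\le z$, and linearizing $\xi_*$ and the right side of (10) in $q$. This uses only the previous states. Consider a fixed point at which the SOCP has multipliers, $z=|\hat v|^2$, and the trust region is inactive. It is a Karush–Kuhn–Tucker point of the discretized P0, whichever altitude and lift bounds are active.*

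*Proof* Write $\ell'=f_0-|\xi|^2/\chi$ and $\eta'=f_\eta+\xi$. Completing the square gives

$$
\zeta_0'=\big(\chi f_0+2\xi_*\cdot f_\eta+|\xi_*|^2\big)-|\hat v|^2,\qquad
\eta'=(f_\eta+\xi_*)+\hat v .
$$

The terms in parentheses depend only on $(x,q)$, so the control matrix is constant. With the terminal position and direction fixed, maximizing $V$ is the same as maximizing $\zeta_0$. At a fixed point, each active constraint of the SOCP has the same value and gradient as its counterpart in the discretized P0. The same multipliers therefore serve for both problems. ∎

For $d=1$ the same conclusion holds in the chart $(\ell,\Psi)$, with no trim and with the bound $|v|\le a_{\max}/\sqrt{\cos\gamma}$. Another option is to give up freezing: use the states $(r,\ell,\eta)$, impose the rotated cone $|\xi|^2\le\chi z$, and linearize $\chi$ inside it.

## 4 Size of the Bias

We now return to the plane and to the chart $(V,\gamma)$, with $k_0$, $k$ and $a_{\max}$ constant. With $u_1=a$ and $u_2=a^2$, the glide model of [1] is

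$$
y'=\tan\gamma,\qquad
V'=-k_0V\sec\gamma-\frac{g\tan\gamma}{V}-kV\sec\gamma\;u_2,\qquad
\gamma'=-\frac g{V^2}+\sec\gamma\;u_1. \tag{11}
$$

The steady glide with lift $a>0$ has

$$
-\tan\gamma=\frac{k_0+ka^2}{a},\qquad V^2=\frac{g\cos\gamma}{a}. \tag{12}
$$

The best glide has $a_*=\sqrt{k_0/k}$ and slope $\epsilon_*=2\sqrt{kk_0}$. Let $(V_0,\gamma_0)$ be the steady glide with $a_0=\sqrt{2/3}\,a_*$, and let $\epsilon=-\tan\gamma_0$. Then $\epsilon_*/\epsilon=2\sqrt6/5$ for every vehicle.

**Theorem 4** *Assume $a_{\max}>a_*$. Take the boundary data of the glide $(V_0,\gamma_0)$ over a range $L$, with both ends strictly between the altitude limits. Discretize P1 by the trapezoidal rule on $N$ equal intervals.*

1. *For every $L$ and $N$, this glide is a fixed point.*
2. *For every $L$, it is not stationary for P0.*
3. *There is $L_0>0$, independent of $N$, such that it is locally attracting for $L<L_0$ and $N\ge2$.*
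4. *If $\epsilon\le1/5$, then for all sufficiently large $L$, P0 has a feasible trajectory with $V(x_f)>V_0\sqrt{3/(5\epsilon)}$.*

*Proof of parts 1 and 2* Let $A=\partial_qF$ along the glide, and let $p=(p_y,\,1/V_0,\,2ka_0)$ be constant. The $y$-component of $pA$ is zero, and $p_y$ can be chosen to cancel the $\gamma$-component. By (12), the $V$-component is

$$
\frac{\sec\gamma_0}{V_0}\,(3ka_0^2-2k_0)=0.
$$

Multiply the discretized dynamics by $p$ and sum over the mesh. With the trapezoidal weights $\varpi_i>0$, every feasible point satisfies

$$
\frac{V_N}{V_0}=1-k\sec\gamma_0\sum_i\varpi_i\big[(u_{1,i}-a_0)^2+u_{2,i}-u_{1,i}^2\big].
$$

The only optimal control is therefore $(a_0,a_0^2)$. The $(V,\gamma)$ block of $A$ has negative trace and positive determinant, so the trapezoidal rule determines the states uniquely. This proves part 1.

For part 2, let $p$ be a costate of P0 along the glide, and put $W=p_VV_0$. Stationarity in the control gives $p_\gamma=2ka_0W$. The adjoint equations then reduce to

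$$
p_y'=0,\qquad W'=\tfrac23k_0\sec\gamma_0\,W,\qquad p_y=a_0\cos\gamma_0\,(1+2kk_0)\,W.
$$

These force $W=0$, and so $p=0$. ∎

Parts 3 and 4 are proved in Appendix B. They concern different ranges, and we do not claim attraction at long range. However, [1] initializes by interpolating the boundary values with a guessed final speed. If that guess is $V_0$, the iteration stops at once with zero residual, whatever the range.

If $V^j$ replaces $V$ as a state, the condition $pA=0$ becomes $(2+j)ka^2=2k_0$, where $j=0$ stands for $\ln V$. Table 1 lists the resulting glides.

**Table 1** Steady glide that is a fixed point with constant multipliers

| Speed variable | Induced drag / zero-lift drag | Fraction of best glide ratio |
|---|---|---|
| $\ln V$ | $1$ | $1$ |
| $V$ | $2/3$ | $2\sqrt6/5\approx0.980$ |
| $V^2$ | $1/2$ | $2\sqrt2/3\approx0.943$ |

## 5 Conclusion

For maximum-speed gliding with downrange as the independent variable, partial linearization is unbiased in the plane only in the coordinates (7). In space it is unbiased in no velocity coordinates while the frozen term vanishes at zero lift. A conformal change of variables with a shifted control removes the bias without a control guess. In the usual coordinates the bias survives every mesh refinement.

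The powered phase was not analyzed, although a boost-glide trajectory whose glide is not stationary cannot be optimal. How much of the discrepancy in [1] is due to this bias cannot be determined here, because the aerodynamic coefficients are not reported there.

## Appendix A: Proof of Theorems 1 and 2

We work in the variables $(r,\ell,e)$ of (3) and regard the chart as a function of them. For a vector field $Y$, let $Y\zeta$ denote the derivative of $\zeta$ along $Y$. For a vertical field $Z$, let $\nabla_YZ$ be the vertical field defined by $(\nabla_YZ)\zeta=Y(Z\zeta)$. This is differentiation of the components of $Z$ in the chart.

**(a) The omitted term.** By (6), the costate equals $w\theta$ on vertical vectors, where $\theta n=1$ and $\theta b_i=2v_i$. The term that (6) omits from the adjoint equation is $w\omega$, where

$$
\omega(Y)=\theta\Big(\sum_iv_i\nabla_Yb_i-|v|^2\nabla_Yn\Big). \tag{13}
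$$

This is a polynomial in $v$ of degree at most three, and it vanishes at $v=0$. If $\omega\equiv0$, the chart is unbiased. Put

$$
\omega_0=\omega(n),\qquad \omega_j=\omega(b_j),\qquad \omega_r=\omega(\partial_r),\qquad \Omega_j=\omega_j-2v_j\omega_0 .
$$

Let $X$ be the vector field (3) with the control held fixed. For a field $Y$ independent of $x$, Eq. (6) gives $(pY)'=p[X,Y]+w\,\omega(Y)$. Take $Y=n$, $b_j$ and $\partial_r$ in turn, and set $\lambda=p_r/w$. Then

$$
\frac{w'}w=\mu+\omega_0,\qquad
2v_j'=-\lambda M_j+Q_j+\Omega_j,\qquad
\lambda'=H-(\mu+\omega_0)\lambda+\omega_r. \tag{14}
$$

Here $\mu=-\theta\,\partial_\ell f$ and $H=-\theta\,\partial_rf$. The term $Q_j$ is $\theta$ applied to the vertical part of $[X,b_j]$, minus $2v_j\mu$. All three are polynomials in $v$ that depend on neither $\lambda$ nor the chart. By Lemma 1, the costate of a stationary trajectory satisfies (14) with $\omega$ replaced by zero.

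**(b) A necessary condition.** Suppose a regular fixed point is stationary, with normalized costate $\tilde\lambda$. Comparing the two equations for $v'$ gives

$$
\lambda-\tilde\lambda=\delta,\qquad \delta(x,q,v):=\Omega M^{-1}.
$$

Comparing the equations for $\lambda'$ and $\tilde\lambda'$, and expanding $\delta'$ by (14), gives $\mathcal E=0$ along the trajectory, where

$$
\mathcal E=\partial_x\delta+X\delta+\tfrac12\sum_j(Q_j+\Omega_j-\lambda M_j)\,\partial_{v_j}\delta+\mu\delta+\omega_0\lambda-\omega_r. \tag{15}
$$

By Lemma 1, every $(x,q,v,\lambda)$ with inactive bounds is the initial value of a regular fixed point. So $\mathcal E\equiv0$ in an unbiased chart. Likewise, if a chart is not generically biased, then $\mathcal E$ vanishes on some open set.

Since $\mathcal E$ is polynomial in $(v,\lambda)$, in both cases it vanishes for all $(v,\lambda)$ over an open set of $(x,q)$. We work on that set. Multiplying (15) by $M$ and collecting the terms in $\lambda$ gives

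$$
\frac{\partial\Omega_i}{\partial v_j}=0\quad(i\ne j),\qquad \frac{\partial\Omega_j}{\partial v_j}=2\omega_0. \tag{16}
$$

Steps (c) and (d) show that $\omega\equiv0$.

**(c) The case $d=2$.** By (16), $\Omega_1$ depends only on $v_1$ and $\Omega_2$ only on $v_2$. Hence $\omega_0$ depends on neither, and it is zero because it vanishes at $v=0$. Then $\Omega=0$ for the same reason, and (15) reduces to $\omega_r=0$. Thus $\omega\equiv0$.

**(d) The case $d=1$.** Define coefficients $\alpha_i,\beta_i$ by

$$
\begin{aligned}
\zeta_{\Psi\Psi}&=\alpha_1\zeta_\Psi+\beta_1\zeta_\ell, & \zeta_{\Psi\ell}&=\alpha_2\zeta_\Psi+\beta_2\zeta_\ell,\\
\zeta_{\ell\ell}&=\alpha_3\zeta_\Psi+\beta_3\zeta_\ell, & \zeta_{r\ell}&=\alpha_4\zeta_\Psi+\beta_4\zeta_\ell .
\end{aligned}
$$

From (13),

$$
\begin{aligned}
\omega_0&=\beta_2v+(2\alpha_2-\beta_3)v^2-2\alpha_3v^3,\\
\Omega&=\beta_1v+(2\alpha_1-3\beta_2)v^2+(2\beta_3-6\alpha_2)v^3+4\alpha_3v^4 .
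\end{aligned}
$$

The identity $\partial_v\Omega=2\omega_0$ therefore gives

$$
\beta_1=\alpha_3=0,\qquad \alpha_1=2\beta_2,\qquad \beta_3=\tfrac{11}4\alpha_2,\qquad \Omega=\beta_2v^2-\tfrac12\alpha_2v^3. \tag{17}
$$

Let $J=\partial_\ell f_1$. The leading terms of $\mu$ and $Q$ in $v$ are $-2Jv$ and $4Jv^2$. At $\lambda=0$, the equation $\mathcal E=0$ reads

$$
\partial_x\delta+\phi\,\partial_r\delta+(f_0-v^2)\partial_\ell\delta+(f_1+v)\partial_\Psi\delta+\tfrac12(Q+\Omega)\partial_v\delta+\mu\delta=\omega_r. \tag{18}
$$

Since $M$ does not depend on $\ell$, the coefficient of $v^5$ in (18) gives

$$
\partial_\ell\alpha_2=-\tfrac34\alpha_2^2.
$$

On the other hand, the $\zeta_\Psi$-component of $\partial_\Psi\zeta_{\ell\ell}=\partial_\ell\zeta_{\Psi\ell}$ gives

$$
\partial_\ell\alpha_2=\alpha_2(\beta_3-\alpha_2)=\tfrac74\alpha_2^2.
$$

Hence $\alpha_2=\beta_3=0$, so that $\zeta_{\ell\ell}=0$. Differentiating the expressions for $\zeta_{\Psi\ell}$ and $\zeta_{r\ell}$ in $\ell$ now gives $\partial_\ell\beta_2=\partial_\ell\alpha_4=0$.

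Thus $\delta=Pv^2$, where $P=\beta_2/M$ does not depend on $\ell$. The coefficient of $v^3$ in (18) is

$$
\partial_\Psi P+MP^2+2PJ=-2\alpha_4.
$$

Differentiating in $\ell$ leaves $P\,\partial_\ell J=0$. By (4), $\partial_\ell J=4k^2f_1\ne0$, so $P=0$. Therefore $\Omega=\omega_0=0$, and (18) gives $\omega_r=0$. Again $\omega\equiv0$.

**(e) Charts with $\omega\equiv0$.** Separating the terms of degrees one, two and three in (13) shows that $\omega\equiv0$ is equivalent to

$$
\nabla_Yn=\kappa\,n,\qquad \nabla_Yb_i=\sum_j\Gamma_{ij}b_j,\qquad \Gamma+\Gamma^{\mathsf T}=\kappa I \tag{19}
$$

for every $Y$, with $\kappa$ and $\Gamma$ depending on $Y$.

Let $\Lambda(x)$ have the columns $n\zeta,b_1\zeta,\dots,b_d\zeta$, evaluated at a fixed base value of $(r,\ell,e)$. Write $\Lambda^{-1}\zeta=(\zeta_0,\hat\zeta)$. Integrating (19) from the base value over a small product neighborhood gives a function $\nu>0$ with

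$$
n\zeta_0=\nu,\qquad n\hat\zeta=0,\qquad b_i\zeta_0=0,\qquad \sum_i(b_i\hat\zeta)(b_i\hat\zeta)^{\mathsf T}=\nu I .
$$

The first and third relations show that $\nu$ does not depend on $e$. The second and fourth show that it does not depend on $\ell$. Hence $\zeta_0-\nu\ell$ depends only on $(x,r)$, and $e\mapsto\hat\zeta/\sqrt\nu$ is a local isometry from $\mathcal G$ to $\mathbb R^d$.

For $d=1$ this is the form (7). Conversely, (7) satisfies (19) with $\kappa=(Y\nu)/\nu$. This proves Theorem 1.

For $d=2$, use $\Delta c=-2c$ and $|\nabla c|^2=1-c^2$ on the round sphere. They give $\Delta\ln c=-1-c^{-2}$. The curvature of $c\,g_S$ is $c^{-1}(1-\frac12\Delta\ln c)$, which is (8). No local isometry to the plane exists, so $\mathcal E$ vanishes on no open set. This proves Theorem 2. ∎

## Appendix B: Proof of Parts 3 and 4 of Theorem 4

**(a) Attraction at short range.** Below, $L$ is small and $C$ denotes constants independent of $L$ and $N$. Substitute $u=(a,a^2)$ in the subproblem and drop its inequalities. The first variation at the glide is the trapezoidal discretization of

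$$
\delta q'=A\,\delta q+h\,\delta a+E\,\delta\bar q,\qquad \delta q_0=0,\qquad \delta y_N=\delta\gamma_N=0, \tag{20}
$$

where $h=B\,(1,2a_0)^{\mathsf T}$ and $E=\partial_q(Bu)$. The $y$-rows of $h$ and $E$ vanish, and the $\gamma$-entry of $h$ is $\sec\gamma_0\neq0$.

By choosing $\delta a$ we can prescribe every $\delta\gamma_i$ with $i\ge1$. For $N\ge2$ we can therefore prescribe $(\delta y_N,\delta\gamma_N)$, so the constraint gradients are independent. The Hessian of the Lagrangian is $-2k\sec\gamma_0\sum\varpi_i\,\delta a_i^2$, which is negative definite on the tangent space.

The implicit function theorem now gives a $C^1$ solution map $\mathcal T:\bar q\mapsto q$ near the glide. The cone multipliers stay positive and the other inequalities stay inactive. Hence $\mathcal T(\bar q)$ is the unique solution of the convex subproblem.

The derivative $\delta q=D\mathcal T\,\delta\bar q$ is obtained by minimizing

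$$
\frac1L\sum_i\varpi_i\big[k\sec\gamma_0\,\delta a_i^2+\mathcal B(\delta\bar q_i;\,\delta q_i,\delta a_i)\big]
$$

subject to (20), where $\mathcal B$ is a fixed bilinear form. Put $\|\delta a\|^2=L^{-1}\sum\varpi_i\,\delta a_i^2$. The discrete Gronwall inequality gives

$$
\|\delta q\|_\infty\le CL\big(\|\delta a\|+\|\delta\bar q\|_\infty\big).
$$

Choosing $\delta a$ to cancel the right side of the $\gamma$-equation at every node gives a feasible point with $\delta\gamma=\delta y=0$ and $\|\delta a\|\le C\|\delta\bar q\|_\infty$. Comparing objective values shows that the minimizer obeys a bound of the same form. Thus $\|D\mathcal T\|_\infty\le CL$, which is less than one for small $L$.

**(b) Loss at long range.** Choose units with $V_0=g=1$, and set $x_0=0$. Then $a_0=\cos\gamma_0$, $k_0=\frac35\epsilon a_0$ and $\epsilon_*^2=\frac{24}{25}\epsilon^2$. We prescribe a descending path and recover the speed and lift from (11). Such a path respects the altitude limits.

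The path ends with a circular arc of curvature $a_0/2$ that turns from $\gamma=-\pi/4$ to $\gamma_0$. The size of this arc does not depend on $L$. On the preceding interval $[0,L_1]$, let $-\tan\gamma=S(x/L_1)$.

Fix $\epsilon_1\in(\epsilon_*,\epsilon)$. We use Lipschitz profiles $S:[0,1]\to[\epsilon_1,1]$ with $S(0)=\epsilon$ and $S=1$ on a fixed final subinterval. If that subinterval is short, there is one such profile with mean below $\epsilon$ and one with mean above it. For large $L$, a convex combination of these two meets the final altitude, and $\gamma'=O(1/L)$ on $[0,L_1]$.

Put $\hat a=\cos\gamma/V^2$, so that $a=\hat a+\gamma'\cos\gamma$. While $\hat a\le a_*$, Eq. (11) gives

$$
(\ln\hat a)'=-2\sec\gamma\,\big(S\hat a-k_0-k\hat a^2\big)+O(1/L). \tag{21}
$$

Initially $\hat a=a_0<a_*$. At $\hat a=a_*$ the expression in parentheses is at least $a_*(\epsilon_1-\epsilon_*)>0$. So for large $L$ we have $0<\hat a<a_*$ and $|a|<a_{\max}$ on $[0,L_1]$.

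Where $S=1$, the error term in (21) vanishes, and $\hat a$ approaches

$$
\frac{2k_0}{1+\sqrt{1-\epsilon_*^2}}<1.01\,k_0 .
$$

The length of this segment grows with $L$. For large $L$ it therefore ends with $\hat a<1.02\,k_0$, which gives $V^2>1.15/\epsilon$.

On the final arc, as long as $V^2\ge2/a_0$, we have $0<a\le a_0$ and $d\ln V/ds\ge-(k_0+ka_0^2)=-\epsilon a_0$. The arc is shorter than $\pi/(2a_0)$. For $\epsilon\le1/5$ it follows that

$$
V^2>\frac{1.15}{\epsilon}\exp(-\pi\epsilon)>\frac{3}{5\epsilon}\ge3>\frac2{a_0}.
$$

The condition $V^2\ge2/a_0$ thus persists to the end of the arc, and part 4 follows. ∎
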